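# Simulating Graph Programs with Control Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order Hoare calculus of Wulandari and Plump for GP 2 applies to control programs, whose branching conditions are loop-free and whose loop bodies have a restricted form. We ask whether every GP 2 program can be rewritten as a control program with the same result graphs on all host graphs, including marked and disconnected ones. We show that this is impossible, and that under this equivalence control programs form a strict hierarchy by the nesting depth of loops. Both effects disappear if inputs and results avoid a fixed subgraph. They also disappear if one fixed, first-order definable condition is admitted: every recursively enumerable relation between inputs and results can then be programmed, although some executions may fail. Finally, GP 2 itself is not computationally complete on the class of all host graphs if every execution must halt. No halting program reverses the edges of every host graph without ever failing, and some decidable property of host graphs is decided by no halting program.

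## 1 Introduction

Hoare calculi for the graph programming language GP 2 have been extended step by step to larger classes of programs. The calculus of Poskitt and Plump [13] requires conditions and loop bodies to be rule set calls. The first-order calculus SYN of Wulandari and Plump [15] covers the larger class of *control programs*, which may contain nested loops. However, a control program cannot run a loop inside a condition and then have its effect discarded. Work that is to be undone must be undone explicitly. For example, the 2-colouring program verified in [15] ends with a loop that removes the colours again if the colouring has gone wrong.

In this paper we ask whether such rewriting is always possible. *Is every GP 2 program equivalent to a control program, and do control programs need their nested loops?* We call two programs equivalent if they have the same result graphs on every host graph. This is the same as satisfying the same partial correctness triples. Considering all host graphs matters for subprograms, which receive graphs that the surrounding program has already marked.

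The computational completeness of GP 2 [12] suggests that these restrictions are only syntactic. We show that they are not, and obtain the following results.

1. Some programs are not equivalent to any control program. An example is the program that returns its input if the largest integer labelling an unmarked, unrooted node is even, and fails otherwise (Theorem 1 and Corollary 1).
2. For every $k\ge1$, some control program of loop depth $k$ is not equivalent to any control program of smaller depth (Theorem 2). Thus the class of [15] exceeds that of [13] by infinitely many levels.
3. The test in item 1 is all that is missing. If it may be used as a condition, control programs without further loop nesting define every recursively enumerable relation on host graphs (Theorem 4). The test is first-order definable, so the rules of SYN extend to these programs.
4. The programs in item 3 may have failing executions, and in general failure or divergence is unavoidable. No GP 2 program that halts without failure on all host graphs reverses all edges or duplicates its input (Corollary 2). Some decidable property of host graphs is not decided by any halting program, even one that may destroy its input (Theorem 6).

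The reason for the negative results is that GP 2 reserves no labels or marks for the programmer. Whatever a program writes down may already occur in its input many times. These results therefore need unrestricted inputs or results. If both avoid any one fixed subgraph, the programs of [13] are already computationally complete (Theorem 3).

Section 2 fixes notation and represents programs by flowcharts. Section 3 introduces saturated graphs, our main tool. Section 4 separates control programs from GP 2, and Section 5 establishes the hierarchy. Section 6 contains the positive results, and Section 7 treats halting programs. Related work is discussed in Section 8 and open questions in Section 9.

## 2 Graph Programs and Their Flowcharts

We use GP 2 with the syntax and semantics given in [15], where matches are injective and preserve both roots and non-roots. The commands `or`, `skip` and `fail` have their usual meaning [11]. Procedures are assumed to be expanded.

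### 2.1 Host Graphs and Rule Schemata

Host graphs are finite directed graphs whose nodes and edges carry a list and possibly a mark. Nodes may be rooted. A node is *plain* if it is unmarked and unrooted. We identify isomorphic graphs.

We write $G+H$ for the disjoint union. Every graph is uniquely a sum of non-empty connected graphs, its *components*. Hence, if $X=Y+Z$, we may write $X-Y$ for $Z$.

**Lemma 1 (Locality).** Let $G\Rightarrow_{\mathcal R}H$ for a rule set $\mathcal R$.

(a) For every host graph $X$, we have $G+X\Rightarrow_{\mathcal R}H+X$.

(b) If each side of each rule in $\mathcal R$ has at most $s$ nodes, then the multiplicities of any component in $G$ and in $H$ differ by at most $s$.

*Proof.* The application condition and the dangling condition depend only on the matched items and the edges incident to matched nodes. This gives (a). For (b), the step replaces the at most $s$ components met by the left-hand graph with the at most $s$ components met by the right-hand graph. ∎

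### 2.2 Control Programs

Let $\mathrm{Res}(P,G)$ be the set of graphs in $[\![P]\!]G$, called the *results* of $P$ on $G$. As in [15], $G$ satisfies $\mathrm{SUCCESS}(P)$ if $P$ has a result on $G$, and $\mathrm{FAIL}(P)$ if $P$ can fail on $G$. Both may hold.

**Definition 1 (Equivalence and injectivity).** Programs $P$ and $Q$ are *equivalent* if $\mathrm{Res}(P,G)=\mathrm{Res}(Q,G)$ for all host graphs $G$. A program is *injective* if no two distinct host graphs have a common result. □

Every host graph is described up to isomorphism by a first-order formula. Hence two programs are equivalent exactly when the same first-order triples are partially correct for them.

**Definition 2 (Control programs [15]).** The *non-failing commands* are `skip`, `break`, all loops, and calls of non-empty sets of unconditional rules with empty left-hand graphs. They also include sequential compositions of non-failing commands, and `if` and `try` commands whose two branches are non-failing.

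An *iteration command* is a loop-free command, a non-failing command, or a command $C;S$ with $C$ loop-free and $S$ an iteration command.

In a *control program*, every condition of an `if` or `try` is loop-free and every loop body is an iteration command. □

Consequently, for each loop body $S$ of a control program, $\mathrm{FAIL}(S)$ coincides with $\mathrm{FAIL}(C)$, where $C$ is `skip` or a loop-free initial part of $S$.

The *loop depth* of a program is the maximal nesting depth of `!`. A program is *flat* if all conditions and loop bodies are rule set calls. Flat programs are control programs of loop depth at most one.

**Example 1 (The condition Even).** A *counter* is a plain node labelled with an integer. It may have incident edges. Let the rule `drop` match two counters with labels $x\le y$ and mark the first one grey. Let `even` match a counter whose label satisfies $x=2*(x/2)$ and change nothing. Define

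    Even = drop!; even

If the graph has a counter, the loop leaves exactly one, and its label is maximal. So `Even` succeeds if there is a counter and the largest counter label is even, and fails otherwise. It never does both. A program using `Even` as a condition is not a control program.

### 2.3 Flowcharts

We now describe executions in a way that records only the rule applications whose effects are kept.

**Definition 3 (Flowchart).** The *flowchart* of a command consists of states and arcs. It has an entry $\mathit{in}$ and three exits $\mathit{out}$, $\mathit{brk}$ and $\mathit{err}$. Each arc carries a rule set call or a test. Arcs shown without a label carry the test true.

The flowchart is built from four new states, disjoint copies of the flowcharts of the subcommands whose states are mentioned, and the following arcs.

| Command | Arcs |
|---|---|
| $\mathcal R$ | $\mathit{in}\xrightarrow{\mathcal R}\mathit{out}$, $\ \mathit{in}\xrightarrow{\mathrm{FAIL}(\mathcal R)}\mathit{err}$ |
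| `skip`, `break`, `fail` | $\mathit{in}\to\mathit{out}$, $\ \mathit{in}\to\mathit{brk}$, $\ \mathit{in}\to\mathit{err}$, respectively |
| $P_1;P_2$ | $\mathit{in}\to\mathit{in}_1$, $\ \mathit{out}_1\to\mathit{in}_2$, $\ \mathit{brk}_1\to\mathit{brk}$, $\ \mathit{err}_1\to\mathit{err}$, $\ E_2$ |
| $P_1$ `or` $P_2$ | $\mathit{in}\to\mathit{in}_1$, $\ \mathit{in}\to\mathit{in}_2$, $\ E_1$, $\ E_2$ |
| `if` $C$ `then` $P_1$ `else` $P_2$ | $\mathit{in}\xrightarrow{\mathrm{SUCCESS}(C)}\mathit{in}_1$, $\ \mathit{in}\xrightarrow{\mathrm{FAIL}(C)}\mathit{in}_2$, $\ E_1$, $\ E_2$ |
| `try` $C$ `then` $P_1$ `else` $P_2$ | $\mathit{in}\to\mathit{in}_C$, $\ \mathit{out}_C\to\mathit{in}_1$, $\ \mathit{in}\xrightarrow{\mathrm{FAIL}(C)}\mathit{in}_2$, $\ E_1$, $\ E_2$ |
| $P_1!$ | $\mathit{in}\to\mathit{in}_1$, $\ \mathit{out}_1\to\mathit{in}_1$, $\ \mathit{brk}_1\to\mathit{out}$, $\ \mathit{in}_1\xrightarrow{\mathrm{FAIL}(P_1)}\mathit{out}$ |

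Here $E_i$ stands for the three arcs from the exits of $P_i$ to the new exits of the same names. □

Note that no arc enters $\mathit{in}$. A *configuration* $(q,X)$ consists of a state and a host graph. A *run* is a finite sequence of configurations that follows arcs. A call arc applies its rule set. A test arc requires its test to hold and leaves the graph unchanged. A run from $\mathit{in}$ to $\mathit{out}$ is *successful*.

**Lemma 2 (Adequacy).** In the flowchart of $P$, some run from $(\mathit{in},G)$ reaches

- $(\mathit{out},H)$ if and only if $H\in\mathrm{Res}(P,G)$;
- $(\mathit{brk},H)$ if and only if $\langle P,G\rangle\to^*\langle\mathtt{break},H\rangle$;
- the state $\mathit{err}$ if and only if $P$ can fail on $G$.

*Proof.* By induction on $P$, since each row of the table transcribes the inference rules for its command. In particular, a successful run of $P_1!$ consists of successful runs of $P_1$, followed either by a run of $P_1$ to $\mathit{brk}_1$ or by the test $\mathrm{FAIL}(P_1)$. These parts correspond to the rules [Loop₁], [Loop₃] and [Loop₂] of [15]. ∎

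If two successful runs share a configuration, we can *splice* them. The beginning of either run followed by the end of the other is again a successful run.

## 3 Saturated Graphs

In this section, we fix a program $P$ and consider graphs that contain many places at which its rules can be applied.

### 3.1 Runs that Stay Saturated

A rule set is *live* if it is applicable to some host graph. For each live rule set $\mathcal R$ called in $P$, fix one derivation $A_{\mathcal R}\Rightarrow_{\mathcal R}B_{\mathcal R}$, its *sample*.

**Definition 4 (Stock and saturation).** A *stock* for $P$ is a list $K_1,\dots,K_t$ of distinct non-empty connected graphs, with $t\ge1$. It contains all components of the samples and is closed under non-empty connected subgraphs.

For $m\in\mathbb N^t$, the graph $mK=m_1K_1+\dots+m_tK_t$ is a *stock graph*. A graph is *stock-free* if none of its components is in the stock. Every graph $X$ is uniquely of the form $X^\circ+\kappa(X)K$ with $X^\circ$ stock-free.

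The graph $X$ is *$n$-saturated* if all entries of $\kappa(X)$ are at least $n$. A run is $n$-saturated if all its graphs are. □

Fix a stock. Let $s\ge1$ bound the numbers of nodes and of edges on each side of each rule of $P$. Let $n_0$ bound the entries of all $\kappa(A_{\mathcal R})$. By Lemma 1, every live rule set of $P$ is applicable to every $n_0$-saturated graph.

The *box* with base $n$ and side $N$ is the set $\{n,\dots,n+N-1\}^t$. Its *border* consists of the points having a coordinate among the $s$ smallest or the $s$ largest values. The box has $N^t$ points, and the border has at most $2stN^{t-1}$. By Lemma 1(b), $\kappa$ can leave the box in one step only from the border.

**Lemma 3 (Box lemma).** Let $G$ be stock-free and $n\in\mathbb N$. For each $m\in\mathbb N^t$, let $\pi_m$ be a run starting in $(\mathit{in},G+mK)$. Suppose that there are a finite set $\mathcal F$ and a number $D$ such that

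(i) $X^\circ\in\mathcal F$ for every graph $X$ in an $n$-saturated initial segment of some $\pi_m$, and

(ii) each configuration occurs in at most $D$ of the runs $\pi_m$.

Then some $\pi_m$ is $n$-saturated.

*Proof.* Suppose not, and consider the box with base $n$ and side $N$. For each $m$ in the box, $\kappa$ leaves the box during $\pi_m$. Take the configuration $(q,X)$ just before this first happens. Then $\kappa(X)$ is on the border, and $X^\circ\in\mathcal F$ by (i). If the flowchart has $f$ states, (ii) gives
$$N^t\le D\cdot f\cdot|\mathcal F|\cdot 2stN^{t-1}.$$
This is false for large $N$. ∎

### 3.2 Control Programs on Saturated Graphs

For the rest of this section, $P$ is a control program. Its tests then give no information about a sufficiently saturated graph.

**Lemma 4 (Constant tests).** There is a number $n_1$ such that each test in the flowchart of $P$ has the same truth value on all $n_1$-saturated graphs.

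*Proof.* Every test other than true is equivalent to $\mathrm{SUCCESS}(C)$ or $\mathrm{FAIL}(C)$, where $C$ is `skip` or a loop-free part of $P$. Let $P$ contain $c$ occurrences of calls, and put $n_1=n_0+sc$.

An execution of $C$ performs each occurrence of a call at most once. If it starts on an $n_1$-saturated graph, then all graphs that it encounters, including those inside conditions, are $n_0$-saturated. So every call of a live rule set succeeds and every other call fails. The control flow depends on the graph only through the success or failure of calls. ∎

An arc is *open* if it carries a live rule set, or a test that is true on the $n_1$-saturated graphs. Every step from an $n_1$-saturated graph follows an open arc.

**Definition 5 (Schedule).** A *schedule* from $p$ to $q$ is a path of open arcs from $p$ to $q$, together with a derivation $A_i\Rightarrow_{\mathcal R_i}B_i$ for each call $\mathcal R_i$ on the path. Arcs may be repeated, and the derivations need not be related to each other. The *source* of the schedule is $\sum_iA_i$ and its *target* is $\sum_iB_i$. A schedule from $\mathit{in}$ to $\mathit{out}$ is *complete*. □

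**Lemma 5 (Executing a schedule).** Let a schedule from $p$ to $q$ have source $A$ and target $B$. If $X$ is $n_1$-saturated, there is a run from $(p,X+A)$ to $(q,X+B)$.

*Proof.* At the $i$-th call, replace the summand $A_i$ with $B_i$, using Lemma 1(a). The summand $X$ is never touched, so all tests on the path hold. ∎

For each state $q$ reachable from $\mathit{in}$ along open arcs, fix a schedule from $\mathit{in}$ to $q$ that uses only samples. Its source $A_q$ and target $B_q$ are stock graphs. Let $d$ bound the entries of all $\kappa(A_q)$ and $\kappa(B_q)$.

**Lemma 6 (Rewinding).** Let a successful run with result $H$ have an $(n_1+d)$-saturated initial segment ending in $(q,X)$. Then $q$ is reachable from $\mathit{in}$ along open arcs, and
$$H\in\mathrm{Res}(P,\;X-B_q+A_q).$$

*Proof.* The segment follows open arcs. Since $X-B_q$ is $n_1$-saturated, Lemma 5 gives a run from $(\mathit{in},X-B_q+A_q)$ to $(q,X)$. Continue with the rest of the given run. ∎

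## 4 Injective Control Programs

We show that a control program which loses no information can make only one fixed change to a sufficiently saturated graph.

**Theorem 1 (Injective control programs).** For every injective control program $P$ there is a host graph $S$ such that one of the following holds.

(a) $\mathrm{Res}(P,G+S)=\emptyset$ for all host graphs $G$.

(b) There is a host graph $T$ such that $\mathrm{Res}(P,G+S)=\{G+T\}$ for all host graphs $G$.

*Proof.* Let $S$ be the stock graph in which every $K_j$ has multiplicity $n_1+2d+s$. Consider a successful run $(q_0,X_0),(q_1,X_1),\dots$ with $X_0=G+S$. We show by induction on $i$ that $q_i$ is reachable along open arcs and that
$$X_i=G+S-A_{q_i}+B_{q_i}.$$

This holds for $i=0$, since the only schedule from $\mathit{in}$ to $\mathit{in}$ is empty. Suppose it holds for all indices below $i$. Then $X_0,\dots,X_{i-1}$ are $(n_1+d+s)$-saturated, so $X_i$ is $(n_1+d)$-saturated. By Lemma 6, $q_i$ is reachable along open arcs, and the graphs $X_i-B_{q_i}+A_{q_i}$ and $G+S$ have a common result. By injectivity they are equal, which proves the claim.

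If $\mathit{out}$ is not reachable along open arcs, we obtain (a). Otherwise put $T=S-A_{\mathit{out}}+B_{\mathit{out}}$. The claim shows that $G+T$ is the only possible result, and Lemma 5 shows that it is a result. ∎

**Corollary 1 (Separation).** The program `if Even then skip else fail` is not equivalent to any control program.

*Proof.* The program either returns its input or fails, so every equivalent program is injective. Given $S$, let $G$ be a single counter whose label exceeds all counter labels in $S$. An even label contradicts (a), and an odd label contradicts (b). ∎

In the same way, no control program returns its input when the number of nodes is even and has no result otherwise.

## 5 The Hierarchy of Nested Loops

In this section, we show that each level of loop nesting adds expressive power. The *star height* of a regular language is the least nesting depth of stars in an expression for it built with union, concatenation and star. For a word $w\in\{a,b\}^*$, let $\delta(w)$ be the number of $a$'s minus the number of $b$'s. We use the following result of Dejean and Schützenberger [4]; see also [14].

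> For every $k\ge1$, the language $W_k=\{w\in\{a,b\}^*:\delta(w)\equiv0\pmod{2^k}\}$ has star height $k$.

Let the rule `a` match a plain node with any label and add an unmarked edge labelled `"a"` from it to a new plain node with the empty label. The rule `b` does the same with the edge label `"b"`. Write $G\leadsto_wH$ if applying these rules in the order given by $w$ can turn $G$ into $H$. Write $G\leadsto H$ if this holds for some $w$.

**Definition 6 (The programs $P_k$).** Take an expression of star height $k$ for $W_k$ that does not use the empty language. Its translation $P_k$ is defined as follows, where $P$ and $P'$ translate $E$ and $E'$.

| Expression | Program |
|---|---|
| $\varepsilon$ | `skip` |
| $a$ (and likewise $b$) | `try a then skip else skip` |
| $EE'$ | $P;P'$ |
| $E\cup E'$ | `if (skip or fail) then` $P$ `else` $P'$ |
| $E^*$ | `((skip or fail);` $P$`)!` |

□

Every translation is a non-failing command, so $P_k$ is a control program of loop depth $k$. On a graph with a plain node, the calls of `a` and `b` never fail. On any other graph, the only result is the graph itself. Hence
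$$H\in\mathrm{Res}(P_k,G)\quad\text{if and only if}\quad G\leadsto_wH\text{ for some }w\in W_k.\tag{1}$$

**Theorem 2 (Strictness of the hierarchy).** For every $k\ge1$, each control program equivalent to $P_k$ has loop depth at least $k$.

*Proof.* Let $Q$ be such a program. We use the notions of Section 3 for $Q$, and turn its flowchart into an automaton for $W_k$. All congruences are modulo $2^k$.

Choose a non-empty list $z$ that labels no node in the stock. A component is *tagged* if it contains a node labelled $z$. Let $I_w$ be the directed path of plain nodes whose unmarked edges spell $w$. Its first node is labelled $z$ and its other nodes have the empty label. Note that `a` and `b` enlarge a single component and do not change whether it is tagged.

*Step 1: For each $w\in W_k$, there are a stock graph $Y$ and an $n_1$-saturated successful run of $Q$ from $I_\varepsilon+Y$ to $I_w+Y$.*

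By (1), for each $m$ there is a successful run $\pi_m$ from $I_\varepsilon+mK$ to $I_w+mK$. We verify the assumptions of Lemma 3 with $n=n_1+d$.

Let $(q,X)$ lie in an $n$-saturated initial segment of $\pi_m$. By Lemma 6 and (1),
$$X-B_q+A_q\leadsto I_w+mK.$$
So the components on the left are subgraphs of distinct components on the right. The stock is closed under connected subgraphs, and hence $X^\circ$ is a subgraph of $I_w$. This gives (i).

If $\pi_m$ and $\pi_{m'}$ share a configuration, splicing gives words $u,u'$ with
$$I_\varepsilon+mK\leadsto_uI_w+m'K\qquad\text{and}\qquad I_\varepsilon+m'K\leadsto_{u'}I_w+mK.$$
Counting nodes shows that $|u|+|u'|=2|w|$. An application of `a` or `b` changes each multiplicity by at most one, so $|m_j-m'_j|\le2|w|$ for all $j$. This gives (ii) with $D=(4|w|+1)^t$, and Step 1 follows.

In Steps 2 and 3, let $(q_0,X_0),\dots,(q_r,X_r)$ be such a run.

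*Step 2: The states determine the edge counts of the untagged part.*

Let $\alpha(X)$ and $\beta(X)$ be the numbers of edges labelled `"a"` and `"b"` in the untagged components of $X$. Let $\gamma(X)$ be the number of edges labelled `"a"` minus the number labelled `"b"` in the whole of $X$. All three functions are additive. For a schedule with source $A$ and target $B$, put $\Delta\alpha=\alpha(B)-\alpha(A)$, and define $\Delta\beta$ and $\Delta\gamma$ likewise. By Lemma 5 and (1), every complete schedule satisfies
$$\Delta\alpha\ge0,\qquad\Delta\beta\ge0,\qquad\Delta\gamma\equiv0.\tag{2}$$

Call a state $q$ *useful* if it lies on a complete schedule. All schedules from $\mathit{in}$ to such a state can be completed by one fixed schedule from $q$ to $\mathit{out}$. By (2), their values $\Delta\alpha$ and $\Delta\beta$ are therefore bounded below, and their values $\Delta\gamma$ are congruent. Let $\alpha_q$ and $\beta_q$ be the two minima, and let $\gamma_q$ be the common residue. These do not depend on $w$ or $Y$. We have $\alpha_{\mathit{in}}=0$ and $\alpha_{\mathit{out}}\ge0$.

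Our run follows open arcs, so its states are useful and each of its steps is a schedule. Appending a step to a schedule that attains $\alpha_{q_i}$ gives
$$\alpha_{q_{i+1}}\le\alpha_{q_i}+\alpha(X_{i+1})-\alpha(X_i).$$
Thus the sequence $\alpha(X_i)-\alpha_{q_i}$ is non-decreasing. It starts at $\alpha(Y)$ and ends at $\alpha(Y)-\alpha_{\mathit{out}}\le\alpha(Y)$, so it is constant. The same argument applies to $\beta$. Together with the definition of $\gamma_q$, this yields
$$\alpha(X_i)=\alpha(Y)+\alpha_{q_i},\quad\beta(X_i)=\beta(Y)+\beta_{q_i},\quad\gamma(X_i)\equiv\gamma(Y)+\gamma_{q_i}.\tag{3}$$

*Step 3: The run writes $w$ from left to right in pieces of bounded length.*

Let $T_i$ be the sum of the tagged components of $X_i$. A call step from $X_i$ to $X_{i+1}$ extends to a complete schedule whose other derivations are samples. By Lemma 5 and (1), there are stock graphs $U,U'$ with $X_i+U\leadsto X_{i+1}+U'$. Stock graphs are untagged, so $T_i\leadsto T_{i+1}$. This also holds for test steps.

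We have $T_r=I_w$. The only graph from which one application of `a` or `b` produces a path $I_u$ is that path without its last node and edge. Hence $T_i=I_{w_i}$, where $w_0=\varepsilon$, $w_r=w$, and each $w_i$ is a prefix of $w_{i+1}$.

The number of edges labelled `"a"` or `"b"` in $X_i$ is $|w_i|+\alpha(X_i)+\beta(X_i)$, and one step changes it by at most $s$. By (3), there is a number $\ell$ depending only on $Q$ and $z$ such that $|w_{i+1}|-|w_i|\le\ell$.

Put $\theta_q=\gamma_q-\alpha_q+\beta_q$. Since $\gamma(Y)=\alpha(Y)-\beta(Y)$, equation (3) also gives
$$\delta(w_i)=\gamma(X_i)-\alpha(X_i)+\beta(X_i)\equiv\theta_{q_i}.$$
In particular, $\theta_{\mathit{in}}\equiv\theta_{\mathit{out}}\equiv0$.

*Step 4: The flowchart accepts $W_k$.*

Relabel each arc from a useful state $p$ to a useful state $q$ with the finite language
$$\{u\in\{a,b\}^*:|u|\le\ell\text{ and }\delta(u)\equiv\theta_q-\theta_p\}.$$
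Relabel all other arcs with $\emptyset$. Let $L$ be the set of words spelled by paths from $\mathit{in}$ to $\mathit{out}$. The congruences telescope, so $L\subseteq W_k$. Steps 1 and 3 give $W_k\subseteq L$.

Whenever the arcs of a flowchart carry finite languages, the language spelled between its entry and any exit has star height at most the loop depth of the command. This follows by induction over Definition 3: the last row needs one star, and the other rows need only union and concatenation. As $L=W_k$ has star height $k$, the loop depth of $Q$ is at least $k$. ∎

In particular, $P_2$ is not equivalent to any flat program.

## 6 Recovering Computational Completeness

The relation between the inputs and results of any program is recursively enumerable. In this section, we give two settings in which every such relation is obtained from programs of a simple form.

### 6.1 Graphs with a Forbidden Subgraph

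For a non-empty host graph $F$, a graph is *$F$-free* if it has no subgraph isomorphic to $F$, respecting labels, marks and roots. The proof below follows the pattern of encoding, simulating and decoding used in [6, 12]. The additional point is that any forbidden subgraph provides enough private storage.

**Theorem 3 (Completeness on $F$-free graphs).** Let $\rho$ be a recursively enumerable relation between $F$-free graphs. There is a flat program $P$ such that
$$\mathrm{Res}(P,G)=\{H:(G,H)\in\rho\}\quad\text{for all $F$-free }G.$$
If $\rho$ is a partial function, $P$ can be chosen so that all its executions on graphs in the domain of $\rho$ are finite and successful.

*Proof.* Let $Z_0$ be a connected graph containing $F$. Let $Z$ consist of $Z_0$ and a further plain node $h$ with an edge to every node of $Z_0$. A *working graph* consists of $Z$, an $F$-free graph $X$, and at most one edge from $h$ to each node of $X$. The label of such an edge is the *number* of its target. The label of $h$ is arbitrary.

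In a working graph, every match of $Z$ maps $Z$ onto itself and fixes $h$. Indeed, $h$ has no incoming edge, so the match maps $Z_0$ into $Z_0+X$. Since $Z_0$ is connected and contains $F$, it is mapped onto $Z_0$. The only other node adjacent to $Z_0$ is $h$.

Rules containing $Z$ can therefore use the label of $h$ as private memory. We give this label the form $q{:}x_1{:}\dots{:}x_j{:}u{:}y$, with a control state $q$, integer registers $x_1,\dots,x_j$, a string buffer $u$ and a list buffer $y$. Single rules can do the following:

- test and update the control state and the registers;
- test a buffer for emptiness;
- move an atom between the front of $y$ and a register or $u$;
- remove or add a given character at the front of $u$.

There are finitely many characters. Hence a finite rule set can simulate any non-deterministic register machine, including routines that convert between lists and their integer codes.

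The program is

    open; Read!; switch; Write!; Release!; close

The rule `open` creates $Z$ in an idle state, and `close` deletes $Z$. All other rules contain $Z$ on both sides. They come in finitely many variants, one for each choice of marks and roots outside $Z$. In the idle state, the set `Read` can

1. give the next unused number to a node $v$ outside $Z$ that satisfies `not edge(h,v)`;
2. delete an edge or loop of $X$ whose ends are numbered;
3. delete a numbered node together with its edge from $h$.

The dangling condition restricts the third operation to nodes without other edges. Operations 2 and 3 copy the relevant numbers, label, mark and root status to $h$. They then start a terminating routine, also part of `Read`, which appends these data to a register and returns to the idle state. Thus `Read!` terminates with $X$ empty and a description of $G$ in a register.

The rule `switch` starts the machine simulated by `Write`. This machine enumerates $\rho$ and stops non-deterministically at a pair $(G,H)$. It then builds $H$ by the inverses of operations 3 and 2, and halts. Finally, `Release!` deletes the edges from $h$ to nodes outside $Z$, and `close` leaves $H$.

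Between `open` and `close`, the graph $X$ is always a subgraph of $G$ or of $H$, so all graphs are working graphs. If $\rho$ is a partial function, let the machine stop at the first pair $(G,H)$ that it finds. ∎

### 6.2 One Additional Condition

We now use `Even` to turn an arbitrary host graph reversibly into an $F$-free graph. A rule cannot be directed to a particular counter. But the parity of the largest label reveals afterwards whether it has used the right one.

**Definition 7 (Extended control programs).** An *extended control program* is a program that may use `Even` as the condition of `if` commands, and that is a control program when these occurrences are counted as rule set calls. Its loop depth is measured in the same way. □

**Theorem 4 (Completeness with one condition).** For every recursively enumerable relation $\rho$ on host graphs, there is an extended control program $P$ of loop depth one such that
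$$\mathrm{Res}(P,G)=\{H:(G,H)\in\rho\}\quad\text{for all host graphs }G.$$
In particular, every GP 2 program is equivalent to such a program.

*Proof.* For a rule `r`, let `Flip(r)` abbreviate

    if Even then (r; if Even then fail else skip)
            else (r; if Even then skip else fail)

Its results are the results of those applications of `r` that change the outcome of `Even`. All other executions fail.

Let $F$ be a single red unrooted node labelled 0. We use the following rules.

- `zero` creates an isolated counter labelled 0, and `unzero` deletes one.
- `new` matches a counter labelled $x$ and creates an isolated counter labelled $x+1$.
- `del` deletes an isolated counter.
- `hide` matches a counter and a copy of $F$. It increments the counter, turns the red node blue, and adds an unmarked edge with the empty label from the counter to that node.
- `show` undoes `hide`. It matches a counter with such an edge to a blue unrooted node labelled 0. It decrements the counter, deletes the edge and turns the node red.
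- `left` matches a copy of $F$ and changes nothing.

Define

    Enc = zero; Flip(new); Flip(hide)!; if left then fail else skip
    Dec = Flip(show)!; Flip(del); unzero

Fix a host graph $G$. Let $G'$ be the result of `zero`, and let $M$ be its largest counter label. For a set $J$ of copies of $F$ in $G$, define $G_J$ from $G'$ as follows. Turn the nodes in $J$ blue, and add a counter $c$ labelled $M+1+|J|$ with an edge, as in `hide`, to each of them. Let $e(G)$ be $G_J$ for the set $J$ of all copies of $F$. Then $e(G)$ is $F$-free.

Applying `new` to $G'$ changes the largest counter label only if a counter labelled $M$ is matched. So the only result of `Flip(new)` is $G_\emptyset$.

In $G_J$, every counter other than $c$ has a label of at most $M$. Applying `hide`, `show` or `del` at such a counter leaves the largest label unchanged. Applying one of them at $c$ changes the largest label by exactly one. Therefore, on $G_J$:

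- the results of `Flip(hide)` are the graphs $G_{J\cup\{v\}}$, for copies $v\notin J$ of $F$;
- the results of `Flip(show)` are the graphs $G_{J\setminus\{v\}}$, for $v\in J$;
- `Flip(del)` has the result $G'$ if $J=\emptyset$, and no result otherwise.

Each of the two loops can run to completion. A loop may also stop early after a wrong match, but then the command following it fails. Hence
$$\mathrm{Res}(\mathtt{Enc},G)=\{e(G)\}\qquad\text{and}\qquad\mathrm{Res}(\mathtt{Dec},e(G))=\{G\}.$$
In particular, the computable function $e$ is injective.

The relation $\{(e(G),e(H)):(G,H)\in\rho\}$ is recursively enumerable and relates $F$-free graphs. Let $P_0$ be the flat program given for it by Theorem 3. Then $P=\mathtt{Enc};P_0;\mathtt{Dec}$ has the required results. ∎

The rules of SYN apply to these programs once one formula is added. Write $\mathrm{cnt}(v,x)$ for
$$\mathsf{m_V}(v)=\mathsf{none}\wedge\neg\mathsf{root}(v)\wedge\mathsf{int}(x)\wedge\mathsf{l_V}(v)=x.$$
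Then $\mathrm{SUCCESS}(\mathtt{Even})$ is expressed by
$$\mathit{ev}=\exists_{\mathsf V}v\,\exists_{\mathsf L}x,y\,\big(\mathrm{cnt}(v,x)\wedge\mathsf{int}(y)\wedge x=2*y\wedge\neg\exists_{\mathsf V}v'\,\exists_{\mathsf L}x'(\mathrm{cnt}(v',x')\wedge x'>x)\big),$$
and $\mathrm{FAIL}(\mathtt{Even})$ by $\neg\mathit{ev}$. By [15, Lemma 3], the formula $\mathrm{Slp}(\varphi,r^{-1})$ says that some application of $r$ yields a graph satisfying $\varphi$. So $\mathrm{FAIL}(\mathtt{Flip}(r))$ is expressed by
$$\mathrm{Fail}(r)\vee\big(\mathit{ev}\wedge\mathrm{Slp}(\mathit{ev},r^{-1})\big)\vee\big(\neg\mathit{ev}\wedge\mathrm{Slp}(\neg\mathit{ev},r^{-1})\big).$$
These are the formulas required by the proof rules [if] and [alap]. The new rule instances are sound because they are instances of the semantic calculus SEM of [15]. We make no claim about relative completeness.

## 7 Limits of Halting Programs

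Theorem 4 disregards failing executions. In this section, we consider arbitrary GP 2 programs and require every execution to give the right answer.

A program *halts* on a graph if all its executions are finite, including the executions of conditions and loop bodies. This is termination in the small-step semantics of Courtehoute and Plump [3]. It is stronger than $\bot\notin[\![P]\!]G$ in the semantics of [15], which can hide divergence inside a condition [3].

**Definition 8 (Guided execution).** An execution is *guided* if every call of a live rule set $\mathcal R$ on an $n_0$-saturated graph $X$ produces $X-A_{\mathcal R}+B_{\mathcal R}$. A run is guided if its calls obey the same restriction and its tests refer to guided executions. □

The restriction does not affect whether a call fails. Hence every guided run is a run, and the proof of Lemma 2 applies to guided runs and executions. A program that halts on a graph has a finite guided execution on it. A guided step from an $n_0$-saturated graph $X$ leaves $X^\circ$ unchanged.

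### 7.1 Computing Functions

**Theorem 5 (Injective halting programs).** Let $P$ be an injective program that halts without failure on every host graph, and fix a stock for $P$. For every stock-free graph $G$, there are stock graphs $Y$ and $Y'$ with
$$G+Y'\in\mathrm{Res}(P,G+Y).$$

*Proof.* For each $m$, choose a successful guided run $\pi_m$ starting with $G+mK$. Condition (i) of Lemma 3 holds with $n=n_0$ and $\mathcal F=\{G\}$. If two of these runs shared a configuration, splicing would give two distinct inputs a common result. So (ii) holds with $D=1$. Hence some $\pi_m$ is $n_0$-saturated, and its result $H$ satisfies $H^\circ=G$. ∎

**Corollary 2.** No program that halts without failure on all host graphs computes any of the following on all host graphs:

(a) the reversal of all edges;

(b) the duplication $G\mapsto G+G$;

(c) an injective function whose values are unmarked graphs.

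*Proof.* Each of these functions is injective. Let $G$ consist of two red nodes joined by one edge, where the two node labels are distinct and do not occur in the stock. For stock graphs $Y$ and $Y'$, the component $G$ occurs exactly once in $G+Y'$. In the image of $G+Y$ it occurs twice in case (b), and not at all in cases (a) and (c). This contradicts Theorem 5. ∎

Part (c) explains why completeness for unmarked inputs cannot be transferred to all host graphs by a halting encoder. Every other subgraph-closed class omits some graph $F$, so Theorem 3 applies to it. Thus the class of all host graphs is the only subgraph-closed class on which halting, failure-free programs miss some computable function from the class to itself.

### 7.2 Deciding Properties

A program *decides* a class $\mathcal D$ of host graphs if it halts on every host graph, all its executions on members of $\mathcal D$ succeed, and all its executions on other graphs fail. Such a program need not preserve any information about its input.

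Fix a computable injective numbering $\#$ of the isomorphism classes of host graphs. For $z\in\mathbb N$, let $[z]$ be the graph consisting of one counter labelled $z$.

**Definition 9 (The lookup property).** A graph $X$ belongs to $\mathcal L$ if it has a component $[z]$ and, for the largest such $z$, the binary digit of $z$ at position $\#(X-[z])$ is 1. □

**Theorem 6 (Computational incompleteness).** The class $\mathcal L$ is decidable, but no GP 2 program decides it.

*Proof.* Decidability is immediate. Suppose that $P$ decides $\mathcal L$. Then $X\in\mathcal L$ if and only if there is a successful guided run of $P$ starting with $X$.

Fix a stock and consider the box with base $n_0$ and side $N$. A *query* is a tuple $(C,q,o,m)$ where $C$ is a subcommand of $P$ (possibly $P$ itself), $q$ is a state and $o$ an exit of the flowchart of $C$, and $m$ lies in the box. A stock-free graph $G$ *satisfies* the query if a guided run of $C$ leads from $(q,G+mK)$ to the state $o$. The *profile* of $G$ is the set of queries that it satisfies with $m$ on the border. There are at most $2^{cN^{t-1}}$ profiles, where $c$ does not depend on $N$.

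We claim that stock-free graphs $G$ and $G'$ with the same profile satisfy the same queries. The proof is by induction on $C$.

A test in the flowchart of $C$ is true, is $\mathrm{FAIL}(\mathcal R)$ for a rule set, or concerns a proper subcommand of $C$. Tests of the first two kinds are constant on $n_0$-saturated graphs. For the third kind, Lemma 2 and the induction hypothesis apply. So each guided test has the same value on $G+m'K$ and $G'+m'K$, for every $m'$ in the box.

Now take a guided run from $(q,G+mK)$ to $o$. Follow it until $\kappa$ is on the border for the first time, or to its end if this never happens. All graphs in this part have the form $G+m'K$ with $m'$ in the box. Replacing $G$ with $G'$ in them gives a guided run, because the calls exchange the same stock graphs and the tests agree. If this part ends on the border, equality of the profiles provides a continuation to $o$. By symmetry, the claim follows.

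Let $U$ be any subset of the box. Choose $z_U$ so that, for every $m$ in the box, its digit at position $\#(mK)$ is 1 exactly when $m\in U$. By setting a further high digit, make $z_U$ larger than every counter label in the stock. Then $[z_U]$ is stock-free, and for $m$ in the box,
$$[z_U]\text{ satisfies }(P,\mathit{in},\mathit{out},m)\iff[z_U]+mK\in\mathcal L\iff m\in U.$$
By the claim, the graphs $[z_U]$ have pairwise distinct profiles. Thus $2^{N^t}\le2^{cN^{t-1}}$, which is false for large $N$. ∎

## 8 Related Work

Control programs and the assertions SUCCESS and FAIL are taken from Wulandari and Plump [15], who later extended their approach to monadic second-order logic [16]. They compare their class with that of Poskitt and Plump [13] syntactically. We know of no earlier comparison of these classes up to equivalence.

Habel and Plump [6] proved that rule application, sequential composition and iteration form a computationally complete language. Plump [12] proved computational completeness for a simple sublanguage of GP 2. These constructions rely on auxiliary labels or marks that are absent from the input. Our results do not contradict them. Theorem 3 shows that any forbidden subgraph can serve the same purpose, and Section 7 shows that some such assumption is necessary for halting programs. Theorem 4 removes the assumption when only results matter.

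The role of auxiliary storage is a classical theme. Nagorny [10] studied the need for auxiliary letters in Markov algorithms. While programs can be reduced to a single loop with the help of auxiliary variables [7], whereas Kozen and Tseng [8] show that the related Böhm–Jacopini theorem fails propositionally, without them. In our setting the simulating program may use any rules, labels and additional nodes. Its difficulty is that it cannot tell its own additions from the input. Catalytic computation [2] also studies machines whose memory is initially full, but those machines have a small clean workspace and can address their memory.

Three ideas in our proofs come from elsewhere. Comparing the volume of a box with its border is the argument behind Moore's Garden of Eden theorem [9]. Counting behaviours on the border, as in Theorem 6, follows the method of Blum and Hewitt for two-dimensional automata [1]. The connection between nested cycles and star height goes back to Eggan [5], and Theorem 2 rests on the lower bound of Dejean and Schützenberger [4].

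## 9 Conclusion and Future Work

On the class of all host graphs, control programs are strictly less expressive than GP 2, and each level of loop nesting increases their power. One first-order definable condition closes the gap and makes further nesting unnecessary, as far as result graphs are concerned. If every execution must halt with the right answer, even the full language misses computable functions and decidable properties. For language design, Theorem 3 gives a simple remedy: it suffices to reserve one label or mark that never occurs in inputs or results.

Two characterisation problems remain open. Theorem 1 describes injective control programs only on saturated graphs, and we do not know exactly which relations control programs define. We also do not know exactly which classes of host graphs are decided by halting programs. The proof of Theorem 6 gives a necessary condition in terms of the number of behaviours on a box, and it would be interesting to find a matching sufficient one.
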